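# An Asymptotically Sharp Sample-size Threshold for Bayesian Reconciliation of Overlapping Categories

Claude

*Autonomous unpublished manuscript*

## Abstract

Child mortality estimates often combine $N$ fully classified deaths with sources that report only group totals. For one source with disjoint groups, each of prior mass at least 2, sufficiently many grouped deaths are known to improve the Dirichlet Bayes estimator at every parameter under Kullback–Leibler (KL) loss. We study how far this extends to independent sources whose groupings overlap. For every symmetric Dirichlet parameter, we construct a design in which arbitrarily large amounts of correct grouped data increase the risk at some parameter whenever $N$ is at most the total prior mass $\alpha_S$. For the uniform prior, the failure extends to $N\le4\alpha_S/3$. We then prove an asymptotically matching guarantee. Suppose every nonempty intersection of groups has prior mass at least $a$, where $a$ exceeds an absolute constant. Then $N\ge(1+O(a^{-1/3}))\alpha_S$ ensures dominance, whatever the numbers of cells, sources and grouped deaths.

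## 1 Introduction

The causes of death among young children change quickly with age, so mortality analysis needs finely classified counts. Registration systems and surveys often publish coarser totals, and they do not all use the same groups. One source may split infancy at one month and another at four months. A third may report causes without ages. An analyst needs to know whether combining these sources is better than using the fully classified deaths alone.

Fan, Liu, Perin and McCormick [1] treat this as a multinomial decision problem with a Dirichlet prior. Their Theorem 4 concerns one source with disjoint groups, each of prior mass at least 2. It states that the combined Bayes estimator dominates the one based on fully classified data when either sample size is fixed and the other is sufficiently large. For overlapping groups they give a Gibbs sampler and simulations, but no risk guarantee.

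The closest earlier result is due to Hamura [2], who proved both dominance statements for the row totals of a table under the Jeffreys prior. He also noted that a single grouped observation can increase the risk. His related papers treat nested Poisson totals [3] and obtain a sample-size threshold for hypergeometric sampling [4]. Posterior computation with overlapping groups is studied in [5, 6]. Sheena [7] shows that known disjoint totals can harm the maximum likelihood estimator under the reverse KL loss. For normal means, Hartigan [8] proved that restricting a flat prior to a convex set does not increase the squared-error risk on that set. We borrow his idea of combining integration by parts in the parameter with an identity for the sampling distribution. To our knowledge, no earlier dominance theorem covers arbitrary overlapping groupings at all grouped sample sizes.

This paper makes three contributions.

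- **A lower bound.** Under overlap, grouped data cannot always make up for a small fully classified sample. In an explicit family of designs, dominance fails for all $N\le\alpha_S$ once the grouped samples are large.
- **A dominance theorem.** When all nonempty intersections of groups have sufficiently large prior mass, a sample slightly larger than $\alpha_S$ suffices for every design and every grouped sample size. The constants are absolute.
- **An asymptotically sharp threshold.** The critical ratio $N/\alpha_S$, taken over all designs, is strictly greater than 1 and tends to 1 as the prior mass of the intersections grows.

## 2 Method

### 2.1 Problem Statement

Let $S=\{1,\dots,k\}$, and let $\Theta$ be the set of positive probability vectors on $S$. For a vector $v$ and a set $A$, write $v_A=\sum_{i\in A}v_i$. The fully classified counts are $X\sim\mathrm{Multi}(N,\theta)$, with $N\ge1$.

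A *design* is a finite list of sources, each with a partition of $S$ into at least two nonempty groups. Each source draws its own independent sample from $\theta$ and reports the group containing each draw. The source sizes are arbitrary, with total $N'\ge1$. We denote the reported groups by $Y=(A_1,\dots,A_{N'})$.

Under the prior $\mathrm{Dir}(\alpha_1,\dots,\alpha_k)$, the posterior density of the probability vector $\mu$ is proportional to

$$
\prod_{i=1}^k\mu_i^{X_i+\alpha_i-1}\prod_{o=1}^{N'}\mu_{A_o}. \tag{1}
$$

This is the distribution targeted by the Gibbs sampler in [1], and our sampling model makes it correctly specified. The overlapping simulations in [1] use one family of groups whose probabilities sum to more than one, and fall outside this model.

Write $\Pi$ for expectation under (1), and set $n=N+\alpha_S$. Under the loss $\sum_i\theta_i\log(\theta_i/p_i)$ for an estimate $p$, the Bayes estimators with and without $Y$ are

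$$
\hat\theta_i=\Pi[\mu_i],\qquad \tilde\theta_i=\frac{X_i+\alpha_i}{n}.
$$

Their risk difference is

$$
\Delta_\theta(N,N')=\mathbb E_\theta\sum_i\theta_i\log\frac{\tilde\theta_i}{\hat\theta_i}.
$$

The *atoms* of a design are the blocks of the common refinement of its partitions. Equivalently, they are the minimal nonempty intersections of groups. For one source, the atoms are the groups themselves.

Under (1), the proportions within atoms are independent of the atom probabilities, and their law does not involve $Y$. Hence $\Delta_\theta$ is unchanged if each atom is merged into one cell carrying its total prior mass. We use this reduction in the proofs of both theorems.

### 2.2 Bayes Estimator with Overlapping Partial Classifications

The estimator $\hat\theta$ generally has no simple closed form. We work instead with an exact equation, which is a posterior counterpart of the self-consistency equation for grouped data [9].

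**Lemma 1.** *If every $\alpha_i>1$, then for every data set and every cell $i$,*

$$
(X_i+\alpha_i-1)\,\Pi[\mu_i^{-1}]+\sum_{o:\,i\in A_o}\Pi[\mu_{A_o}^{-1}]=X_S+N'+\alpha_S-1 .
$$

To express the risk, add one independent fully classified observation. Let $X^+\sim\mathrm{Multi}(N+1,\theta)$ be the enlarged counts and $\Pi^+$ the posterior given $(X^+,Y)$. Define

$$
\lambda_i=(N+1)\theta_i,\qquad \rho=\frac{N+1}{n},\qquad
s_i=\frac{X_i^++\alpha_i-1}{n}\,\Pi^+[\mu_i^{-1}],\qquad
z_o=\theta_{A_o}\Pi^+[\mu_{A_o}^{-1}].
$$

**Lemma 2.** *If every $\alpha_i>1$, then*

$$
(N+1)\Delta_\theta(N,N')=\mathbb E\sum_i\bigl\{X_i^+\log s_i-\lambda_i(s_i-1)\bigr\}-\rho G,
\qquad G=\sum_o\mathbb E\frac{(z_o-1)^2}{z_o}.
$$

The first term has the form of a log-likelihood ratio at a point fitted to the data. The quantity $G$ is the total chi-square error made in predicting each grouped observation from all the other data. To compare the two, we need a bound on the influence of individual observations that does not depend on the design.

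**Lemma 3.** *Suppose every $\alpha_i\ge a>2$. Let $j$ range over all observations, fully classified or grouped, and let $\Pi^{-j}$ be the posterior with observation $j$ deleted. For a nonempty $B\subseteq S$, set $d_j=\Pi^{-j}[\mu_B^{-1}]/\Pi[\mu_B^{-1}]-1$. Then, for every data set,*

$$
\max_j|d_j|\le\frac1{a-2},\qquad \sum_jd_j^2\le\frac{a-1}{(a-2)^2}.
$$

### 2.3 Decision-theoretic Limits of Reconciliation

The proofs are collected in the supplementary material. For a scalar $\alpha\ge1$, define

$$
\rho_*(\alpha)=\sup_{\lambda>0}\ \lambda\,\mathbb E\log\frac{Z_\lambda+\alpha}{\lambda+\alpha-1},
\qquad Z_\lambda\sim\mathrm{Poisson}(\lambda). \tag{2}
$$

**Theorem 4 (lower bound).** *Let every cell have the same prior parameter $\alpha$. There are designs with arbitrarily large $k$, sources of equal size, and prior mass at least 2 in every group, for which the following hold.*

*(i) Let $\alpha\ge1$, and fix $r>0$ with $r/(1+r)<\rho_*(\alpha)$. The design can be chosen so that for every $1\le N\le r\alpha_S$, some $\theta\in\Theta$ satisfies*

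$$
\liminf_{N'\to\infty}\Delta_\theta(N,N')>0 .
$$

*Moreover, $\rho_*(\alpha)>1/2$, so some $r>1$ is always allowed.*

*(ii) Let $0<\alpha<1$. The design can be chosen so that the same conclusion holds for every $N\ge1$.*

Thus dominance for fixed $N$ and large $N'$ does not extend to overlapping designs, however much prior mass each cell receives. Part (ii) also shows that a condition on the masses of the groups is insufficient. The next theorem places the condition on the atoms.

**Theorem 5 (dominance).** *There are absolute constants $a_0,C_0,c_0>0$ with the following property. Take any design and any Dirichlet prior under which every atom has mass at least $a\ge a_0$. If*

$$
\delta:=\frac{N-\alpha_S}{N+\alpha_S}-C_0a^{-1/3}>0,
$$

*then, for all source sizes and all $\theta\in\Theta$,*

$$
\Delta_\theta(N,N')\le-c_0\,\delta\left(\frac1N-\frac1{N+N'}\right).
$$

*In particular, $\hat\theta$ dominates $\tilde\theta$ whenever $N\ge(1+3C_0a^{-1/3})\alpha_S$.*

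To compare the theorems, consider all designs and priors with atom masses at least $a$. Let $r(a)$ be the infimum of the numbers $r$ such that, throughout this class, $N\ge r\alpha_S$ implies dominance once all sources are sufficiently large. Theorems 4 and 5 give the following.

**Corollary 6.** *For $a<1$, $r(a)=\infty$. For $a\ge1$, $r(a)>1$. For $a\ge a_0$,*

$$
1<r(a)\le1+3C_0a^{-1/3}.
$$

*The same statements hold if dominance is required for all source sizes.*

The prior mass $\alpha_S$ is commonly read as a number of pseudo-observations. For priors with large atom masses, a guarantee over all designs therefore requires about as many fully classified deaths as pseudo-observations, and slightly more are enough.

## 3 Examples

### 3.1 Sources with a Common Core

The following design proves Theorem 4. Fix integers $d\ge2$ and $b\ge2$. Divide $k=d(b+1)$ cells into $F=\{1,\dots,d\}$, a core $B_1$ of $b$ cells, and a remainder $B_2$ of $(d-1)b$ cells. For each $\ell\in F$, source $\ell$ reports whether a death lies in $B_1\cup\{\ell\}$.

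Put $(w_1,w_2)=(1/d,\,1-1/d)$. For $0<p<1$, take any $\theta\in\Theta$ with

$$
\theta_\ell=p/d\quad(\ell\in F),\qquad \theta_{B_j}=(1-p)w_j\quad(j=1,2). \tag{3}
$$

Every group $B_1\cup\{\ell\}$ then has probability $1/d$. As $N'$ grows, the sources reveal that the cells of $F$ are equally likely, but the law of their reports does not depend on $p$.

Write $n_A=X_A+\alpha_A$. We show in Section S.4 that, for $\alpha\ge1$,

$$
\tilde\theta_F=\frac{n_F}{n},\qquad \hat\theta_F\ \longrightarrow\ \frac{n_F-(d-1)}{n-d}\quad\text{in probability}.
$$

Conditioning on the equality of $d$ cells thus removes $d-1$ counts from them. If the prior already underestimates $p$, this shift can cost more than is gained by averaging out the noise.

### 3.2 The Uniform Prior

For $\alpha=1$, take $\lambda=1$ in (2). All terms of the expectation are nonnegative, so

$$
\rho_*(1)\ge e^{-1}\sum_{j=1}^5\frac{\log(j+1)}{j!}>0.572>\frac47 .
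$$

Theorem 4 therefore applies with $r=4/3$. For suitable $d$ and $b$, large grouped samples destroy dominance under the uniform prior for every $N\le4k/3$.

## 4 Discussion

With one partition, a large grouped sample determines the group probabilities and leaves the estimated proportions within groups unchanged. Overlapping sources also move the estimate in directions that they do not identify. Theorem 4 shows that this movement can outweigh their benefit. Theorem 5 shows that, for large atom masses, it cannot do so once $N$ slightly exceeds $\alpha_S$.

Two limitations remain. First, we have not computed $a_0$, and our proof would give a large value. Theorem 5 therefore does not cover the uniform prior when some atom is a single cell, and it does not replace the one-source results [1, 2] at small prior masses. Whether $r(a)$ is finite for every $a\ge1$ is left open. Second, the lower bound concerns general designs. The groups in Section 3.1 are not all intervals of one age axis, and interval designs may require fewer fully classified deaths when $N'$ is large.

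# Supplementary Material

## S.1 Proof of Lemma 1

Let $W\in(0,\infty)^k$ have density proportional to

$$
e^{-W_S}\prod_iW_i^{X_i+\alpha_i-1}\prod_oW_{A_o}.
$$

The density vanishes at $W_i=0$ and at infinity. Integrating its $i$th partial derivative gives

$$
(X_i+\alpha_i-1)\,\mathbb E W_i^{-1}+\sum_{o:\,i\in A_o}\mathbb E W_{A_o}^{-1}=1 .
$$

By homogeneity, $W/W_S$ has density (1) and is independent of $W_S\sim\mathrm{Gamma}(X_S+N'+\alpha_S,1)$. Dividing by $\mathbb E W_S^{-1}=(X_S+N'+\alpha_S-1)^{-1}$ proves the lemma. ∎

## S.2 Proof of Lemma 2

If $X_i^+\ge1$, then $1/\Pi^+[\mu_i^{-1}]$ is the posterior mean of $\mu_i$ after one observation in cell $i$ is deleted. So $s_i$ equals $\tilde\theta_i/\hat\theta_i$ computed from the remaining data. Exchangeability of the $N+1$ fully classified observations gives

$$
(N+1)\Delta_\theta=\mathbb E\sum_iX_i^+\log s_i .
$$

Similarly, $1/z_o$ is the posterior mean of $\mu_{A_o}$ without observation $o$, divided by $\theta_{A_o}$. These posterior means sum to one over the possible values of $A_o$. Hence $\mathbb E z_o^{-1}=1$ and $G=\sum_o(\mathbb Ez_o-1)$.

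Lemma 1, applied to $X^+$, reads

$$
n(s_i-1)=N'-\sum_oz_o\frac{\mathbf 1\{i\in A_o\}}{\theta_{A_o}}. \tag{4}
$$

Multiplying by $\lambda_i/n$, summing and taking expectations gives $\mathbb E\sum_i\lambda_i(s_i-1)=-\rho G$. ∎

## S.3 Proof of Lemma 3

Regard each fully classified observation as reporting a singleton, so that every observation $j$ has a group $A_j$. The Hessian of the negative log-posterior is the quadratic form

$$
H_\mu(v)=\sum_i(\alpha_i-1)\frac{v_i^2}{\mu_i^2}+\sum_j\frac{v_{A_j}^2}{\mu_{A_j}^2}.
$$

We use the Brascamp–Lieb variance inequality [10] on the simplex in the following form. If $f$ is smooth and square integrable, and $(\nabla f\cdot v)^2\le q(\mu)H_\mu(v)$ for all $\mu$ and $v$, then $\operatorname{Var}_\Pi f\le\Pi[q]$.

Put $f_B=\mu_B^{-1}/\Pi[\mu_B^{-1}]$, which is square integrable because $a>2$. By Cauchy–Schwarz,

$$
(\nabla f_B\cdot v)^2=f_B^2\frac{v_B^2}{\mu_B^2}\le f_B^2\sum_{i\in B}\frac{v_i^2}{\mu_i^2}\le\frac{f_B^2}{a-1}H_\mu(v).
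$$

Thus $\operatorname{Var}_\Pi f_B\le(1+\operatorname{Var}_\Pi f_B)/(a-1)$, that is, $\operatorname{Var}_\Pi f_B\le1/(a-2)$. Since $d_j=\operatorname{Cov}_\Pi(f_B,f_{A_j})$, the first bound follows.

Now let $f=\sum_jd_jf_{A_j}$. Using the second sum in $H_\mu$, we may take $q=\sum_jd_j^2f_{A_j}^2$. Therefore

$$
\Bigl(\sum_jd_j^2\Bigr)^2=\operatorname{Cov}_\Pi(f_B,f)^2\le\frac1{a-2}\cdot\frac{a-1}{a-2}\sum_jd_j^2 . \qquad∎
$$

## S.4 Proof of Theorem 4

Use the design of Section 3.1 with $b\alpha\ge2$ and the parameter (3). Merge $B_1$ and $B_2$ into one cell each, and let $B=B_1\cup B_2$.

**The limiting estimator.** Put $\tau_\ell=\mu_{B_1}+\mu_\ell$. The likelihood of $Y$ depends only on $\tau$, so $\hat\theta$ is the posterior average of $\mathbb E[\mu\mid X,\tau]$. This likelihood is a product of binomials, and $\tau^0=(1/d,\dots,1/d)$ lies in the support of the law of $\tau$ given $X$. The posterior of $\tau$ therefore concentrates at $\tau^0$ as $N'\to\infty$.

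Given $X$ and $\tau$, the vector $\mu$ lies on a segment parametrized by $\mu_{B_1}$, whose endpoints are continuous in $\tau$ near $\tau^0$. Its density on the segment is proportional to

$$
\mu_{B_1}^{n_{B_1}-1}\mu_{B_2}^{n_{B_2}-1}\prod_{\ell\in F}\mu_\ell^{n_\ell-1}.
$$

At $\tau^0$, the segment consists of the points $\mu_\ell=P/d$, $\mu_{B_j}=(1-P)w_j$ for $0<P<1$. The density becomes proportional to

$$
P^{n_F-d}(1-P)^{n_B-2}. \tag{5}
$$

**Part (i).** For $\alpha\ge1$ all exponents are nonnegative, so the conditional mean is continuous at $\tau^0$. By (5), in probability,

$$
\hat\theta_\ell\to\frac{n_F-d+1}{d(n-d)},\qquad \hat\theta_{B_j}\to w_j\frac{n_B-1}{n-d}.
$$

Applying Fatou's lemma to the nonnegative loss gives $\liminf\Delta_\theta\ge\Delta^\infty$, where

$$
\Delta^\infty=\log\Bigl(1-\frac dn\Bigr)+p\,\mathbb E\log\frac{d\,n_1}{n_F-d+1}
+(1-p)\sum_{j=1}^2w_j\,\mathbb E\log\frac{n_{B_j}}{w_j(n_B-1)}. \tag{6}
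$$

We have $\mathbb En_{B_j}=w_j\mathbb En_B$, $\operatorname{Var}n_{B_j}\le Nw_j$ and $n_{B_j}\ge w_j\alpha_S/2$. Taylor's theorem gives

$$
\mathbb E\log n_{B_j}\ge\log(w_j\mathbb En_B)-\frac{2N}{w_j\alpha_S^2}.
$$

Also $\mathbb E\log(n_B-1)\le\log\mathbb En_B$. For $N\le r\alpha_S$, the last term of (6) is therefore at least $-4N/\alpha_S^2\ge-4r(1+r)/n$.

Since $r/(1+r)<\rho_*(\alpha)$, we can choose $\lambda$ and then $d$ so that

$$
\rho':=\lambda\,\mathbb E\log\frac{Z_\lambda+\alpha}{\lambda+\alpha-1+1/d}
\quad\text{satisfies}\quad
\frac{1+r}{r}\rho'-\frac{4r(1+r)}d>1 .
$$

If $d\lambda<N\le r\alpha_S$, take $p=d\lambda/N$. A binomial variable is smaller in convex order than the Poisson variable with the same mean, so $\mathbb E\log n_1\ge\mathbb E\log(Z_\lambda+\alpha)$. Jensen's inequality, applied to the denominator, shows that the middle term of (6) is at least $d\rho'/N$. Consequently

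$$
\frac nd\Delta^\infty\ge\frac nd\log\Bigl(1-\frac dn\Bigr)+\frac{1+r}r\rho'-\frac{4r(1+r)}d .
$$

As $b\to\infty$, the first term on the right tends to $-1$ uniformly in $N$. So $\Delta^\infty>0$ for all these $N$ when $b$ is large.

Finitely many values $N\le d\lambda$ remain. For each of them, the middle expectation in (6) tends to $\log\{d\alpha/(d\alpha-d+1)\}>0$ as $p\to0$. Fix a $p$ at which it is positive. The middle term does not depend on $b$, while the lower bounds for the other two terms tend to zero. So every sufficiently large $b$ works for all $N\le r\alpha_S$.

It remains to prove $\rho_*(\alpha)>1/2$. The central moments of $Z_\lambda$ of orders 2 to 6 are $\lambda$, $\lambda$, $3\lambda^2+\lambda$, $O(\lambda^2)$ and $O(\lambda^3)$. The event $Z_\lambda<\lambda/2$ has exponentially small probability. Taylor expansion about $\lambda+\alpha$ gives

$$
\mathbb E\log\frac{Z_\lambda+\alpha}{\lambda+\alpha}=-\frac1{2\lambda}+\frac{\alpha-5/12}{\lambda^2}+O(\lambda^{-3}).
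$$

Moreover,

$$
\log\frac{\lambda+\alpha}{\lambda+\alpha-1}=\frac1\lambda-\frac{\alpha-1/2}{\lambda^2}+O(\lambda^{-3}).
$$

The expression in (2) is thus $1/2+1/(12\lambda)+O(\lambda^{-2})$, which exceeds $1/2$ for large $\lambda$.

**Part (ii).** Take $d(1-\alpha)\ge1$. The event $X_F=0$ has positive probability, and on it (5) is not integrable at $P=0$.

Fix a small $u>0$ and let $\tau\to\tau^0$. By Fatou's lemma, the unnormalized mass of $\{\mu_1<u\}$ on the segment tends to infinity. The mass of the rest stays bounded. Hence $\mathbb E[\mu_1\mid X,\tau]\to0$, much as surplus weights vanish in overfitted mixtures [11]. On $X_F=0$ we therefore have $\hat\theta_1\to0$ in probability. The risk of $\hat\theta$ tends to infinity, while that of $\tilde\theta$ is fixed. ∎

## S.5 Moment Bounds for Stable Statistics

From now on $a$ is sufficiently large, and $C,c$ denote positive absolute constants that may change between occurrences.

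Let $U$ be a positive function of finitely many independent, finitely valued observations. Call $U$ *stable* if there are statistics $U^{(j)}$, not depending on observation $j$, such that always

$$
\max_j|U^{(j)}-U|\le\frac{10}aU,\qquad \sum_j(U^{(j)}-U)^2\le\frac{10}aU^2 .
$$

**Lemma 7.** *Let $U$ be stable with mean $\bar U$.*

*(a) Its conditional mean given any one observation is at most $(1+C/a)\bar U$.*

*(b) $\operatorname{Var}U\le C\bar U^2/a$ and $\mathbb E(U-\bar U)^4\le C\bar U^2\operatorname{Var}(U)/a$.*

*(c) If $\varphi$ is a constant plus a sum of functions of single observations, then*

$$
\mathbb E[\varphi^2U]\le(1+Ca^{-1/2})\,\bar U\,\mathbb E\varphi^2 .
$$

*Proof.* Normalize so that $\bar U=1$, and let $\kappa=10/a$. Changing one observation multiplies $U$ by at most $(1+\kappa)/(1-\kappa)$, which gives (a).

The Efron–Stein inequality [12, Theorem 3.1] states that $\operatorname{Var}f\le\sum_j\mathbb E(f-f^{(j)})^2$ whenever each $f^{(j)}$ does not depend on observation $j$. It gives $v:=\operatorname{Var}U\le\kappa(1+v)$, so $v\le2\kappa$.

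Next let $f(x)=(|x-1|-\kappa)_+^2$ and $m_4=\mathbb E(U-1)^4$. Since $|U-U^{(j)}|\le\kappa+|U-1|$,

$$
|f(U)-f(U^{(j)})|\le4|U-1|\,|U-U^{(j)}| .
$$

Efron–Stein and $\mathbb Ef(U)\le v$ now give $\mathbb Ef(U)^2\le v^2+32\kappa(v+m_4)$. Pointwise,

$$
(U-1)^4\le16f(U)^2+4\kappa^2(U-1)^2 .
$$

Thus $m_4\le C\kappa(v+m_4)$, which proves (b).

For (c), write $\varphi=\varphi_0+\sum_j\varphi_j$, with $\varphi_0$ constant and each $\varphi_j$ centered. By (a), $\mathbb E[\varphi_j^2U]\le(1+C/a)\mathbb E\varphi_j^2$. The sum of the cross terms in $\varphi^2$ has mean zero and second moment at most $2(\mathbb E\varphi^2)^2$. Its covariance with $U$ is therefore at most $\sqrt{2v}\,\mathbb E\varphi^2$. ∎

## S.6 Proof of Theorem 5

Merge the atoms, so that every $\alpha_i\ge a$. Since $N>\alpha_S$, we have $1/2<\rho\le1$ and $N+1\ge a$. Put

$$
\varepsilon=a^{-1/3},\qquad \psi(x)=x-1-\log x,\qquad t_i=s_i-1,\qquad \bar s_i=\mathbb Es_i,\qquad \bar z_o=\mathbb E[z_o\mid A_o].
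$$

By Lemma 3, $z_o$ is stable as a function of the other observations when $A_o$ is fixed. Each $s_i$ is also stable, with $n$ held fixed under deletions. Indeed, its additional factor $X_i^++\alpha_i-1$ has relative changes at most $1/(a-1)$, and their squares sum to at most $1/(a-1)$.

Jensen's inequality gives

$$
\sum_o\mathbb E\frac{(\bar z_o-1)^2}{\bar z_o}\le G. \tag{7}
$$

If $i\in A_o$, then $\mu_{A_o}\ge\mu_i$, so $z_o\le n\theta_{A_o}s_i/(a-1)$. By Lemma 7(a),

$$
\bar z_o\le Cn\theta_{A_o}\bar s_i/a\qquad(i\in A_o). \tag{8}
$$

### Step 1. Removing cells where the estimators differ substantially

Define the deterministic quantities

$$
T=\{i:|\bar s_i-1|\le\varepsilon\},\qquad J=\sum_{i\notin T}\lambda_i\psi(\bar s_i).
$$

For $i\notin T$ we have $\psi(\bar s_i)\ge c\varepsilon^2\max(1,\bar s_i)$. As $N+1\ge\varepsilon^{-3}$, this implies

$$
\theta_{S\setminus T}\le C\varepsilon J. \tag{9}
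$$

By exchangeability, $\mathbb E[X_i^+\log s_i]$ is $\lambda_i$ times the mean of $\log s_i$ given that the first fully classified observation equals $i$. Jensen's inequality and Lemma 7(a) bound it by $\lambda_i(\log\bar s_i+C/a)$. Since $1/a=\varepsilon^3$, the cells outside $T$ contribute at most $-J/2$ in Lemma 2.

All vectors below are restricted to $T$, with inner product $\langle v,v'\rangle=\sum_{i\in T}\lambda_iv_iv_i'$ and norm $\|\cdot\|$. Covariance operators and traces refer to this inner product, and $v\otimes v$ denotes the operator $x\mapsto\langle v,x\rangle v$. With $\xi_i=(X_i^+-\lambda_i)/\lambda_i$, Lemma 2 yields

$$
(N+1)\Delta_\theta\le\mathbb E\langle\xi,t\rangle-\mathbb E\sum_{i\in T}X_i^+\psi(s_i)-\rho G-\frac J2. \tag{10}
$$

Define vectors

$$
g_o=\frac{\mathbf 1_{A_o}}{n\theta_{A_o}},\qquad \bar g=\mathbb Eg_o=\frac{\mathbf 1}n,\qquad \zeta=\sum_o(g_o-\bar g).
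$$

Then (4) becomes

$$
t=-\zeta-\sum_o(z_o-1)g_o. \tag{11}
$$

We have $\|g_o\|^2\le1/(n\theta_{A_o})$, and $g_o=0$ unless $A_o$ meets $T$. So (8) gives

$$
\bar z_o\|g_o\|^2\le C/a. \tag{12}
$$

Let $K=\sum_o\mathbb E[g_o\otimes g_o]$. By Cauchy–Schwarz, $K\preceq(N'/n)I$. The vectors $\xi$ and $\zeta$ are independent and centered, with covariances

$$
\Sigma_\xi=I-\frac{\mathbf 1\otimes\mathbf 1}{N+1},\qquad \Sigma_\zeta=K-N'\,\bar g\otimes\bar g .
$$

Fix $\beta_1,\beta_2\in[1/2,2]$, to be chosen in Step 5. All constants are uniform in this choice. Set $\gamma=\beta_2/\beta_1$, $R=(K+\gamma I)^{-1}$, and

$$
V=\mathbb E\|t\|^2,\qquad D_0=N'\langle\bar g,R\bar g\rangle,\qquad D_1=\operatorname{tr}(R\Sigma_\zeta),\qquad D=\operatorname{tr}(RK)=D_0+D_1 .
$$

### Step 2. A lower bound on the available gain

We claim that

$$
D_1+G+J\ge c\,\frac{N'}{n+N'},\qquad D\le C(D_1+G+J). \tag{13}
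$$

Write $\pi_A=\theta_{A\cap T}/\theta_A$. Summing over the groups of the source of observation $o$,

$$
\mathbb E\|g_o-\bar g\|^2=\frac\rho n\sum_A\pi_A(1-\theta_A).
$$

For each $o$, choose one of these groups with $\theta_A\le1/2$. Let $\bar z$ be the value of $\bar z_o$ when $A_o=A$. There are three cases.

- If $\pi_A\ge1/2$, observation $o$ contributes at least $c/(n+N')$ to $D_1$, because $R\succeq(N'/n+4)^{-1}I$.
- If $\bar z\le1/2$, it contributes at least $\theta_A/(4\bar z)$ to $G$. Since $s_i>0$, equation (4) gives $\bar z\le(n+N')\theta_A$. So this contribution is at least $c/(n+N')$.
- Otherwise, (8) gives $\bar s_i\ge ca/(n\theta_A)$ for every $i\in A$. Summing over $A\setminus T$ gives $J\ge c\varepsilon^2a\rho(1-\pi_A)\ge c$.

This proves the first inequality in (13). For the second, $N'\bar g\otimes\bar g\preceq K$ gives $D_0\le1$, and $\|\bar g\|^2\le1/n$ gives $D_0\le4N'/n$. Hence $D_0\le CN'/(n+N')$.

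### Step 3. The curvature term

We show that

$$
\mathbb E\sum_{i\in T}X_i^+\psi(s_i)\ge\frac V2-C\varepsilon(V+G+D). \tag{14}
$$

The function $h(x)=\min(x^2,4\varepsilon^2)/(2+4\varepsilon)$ is $2\varepsilon$-Lipschitz, and $h(x)\le\psi(1+x)$ for $x>-1$. If $i\in T$ and $|t_i|>2\varepsilon$, then $|s_i-\bar s_i|\ge|t_i|/2>\varepsilon$. By Lemma 7(b),

$$
\mathbb E\bigl[t_i^2;\,|t_i|>2\varepsilon\bigr]\le4\varepsilon^{-2}\,\mathbb E(s_i-\bar s_i)^4\le C\varepsilon\,\mathbb Et_i^2 .
$$

Therefore $\sum_{i\in T}\lambda_i\mathbb Eh(t_i)\ge(1/2-C\varepsilon)V$. It remains to prove

$$
\mathbb E\sum_{i\in T}(\lambda_i-X_i^+)h(t_i)\le C\varepsilon(V+G+D). \tag{15}
$$

For $u\in\mathbb R^{N'}$, define

$$
t(u)=\sum_o\bigl\{\bar g-(\bar z_o+u_o)g_o\bigr\},\qquad Q(u)=\|t(u)\|^2+\sum_o\frac{u_o^2}{\bar z_o}.
$$

These functions depend on the data only through $Y$, and the actual vector $t$ equals $t(z-\bar z)$.

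We first check that

$$
\mathbb EQ(z-\bar z)\le V+CG. \tag{16}
$$

Condition on $A_o$, and let $U=z_o/\bar z_o$. We need $\bar z_o\operatorname{Var}U\le C\,\mathbb E[(z_o-1)^2/z_o]$. If $\bar z_o>2$, this follows from $\operatorname{Var}U\le C$, the inequality $\bar z_o\le4(\bar z_o-1)^2/\bar z_o$, and Jensen's inequality. If $\bar z_o\le2$, then

$$
\mathbb E\frac{(z_o-1)^2}{z_o}\ge\frac1{\bar z_o}\mathbb E\frac{(U-1)^2}U
\ge\frac{(\operatorname{Var}U)^2}{\bar z_o\,\mathbb E[U(U-1)^2]}\ge c\,\bar z_o\operatorname{Var}U .
$$

The last step uses Lemma 7(b), and the case $\operatorname{Var}U=0$ is trivial. This proves (16).

We next use the Ledoux–Talagrand contraction inequality with an offset, in the form given in [13]. If $\sigma_l$ are independent random signs and $|f_l(u)-f_l(u')|\le|f_l'(u)-f_l'(u')|$ for all $l,u,u'$, then for any function $q$,

$$
\mathbb E\sup_u\Bigl\{\sum_l\sigma_lf_l(u)-q(u)\Bigr\}\le\mathbb E\sup_u\Bigl\{\sum_l\sigma_lf'_l(u)-q(u)\Bigr\}.
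$$

Let $I_1,\dots,I_{N+1}$ be the fully classified observations, and put $\xi_i'=\lambda_i^{-1}\sum_l\sigma_l\mathbf 1\{I_l=i\}$. This vector is centered, has covariance $I$, and is independent of $Y$. Conditionally on $Y$, symmetrization with an independent sample, followed by contraction, gives

$$
\begin{aligned}
\mathbb E\sup_u\Bigl\{\sum_{i\in T}(\lambda_i-X_i^+)h(t_i(u))-\varepsilon Q(u)\Bigr\}
&\le\mathbb E\sup_u\Bigl\{2\sum_{l:\,I_l\in T}\sigma_lh(t_{I_l}(u))-\varepsilon Q(u)\Bigr\}\\
&\le\varepsilon\,\mathbb E\sup_u\bigl\{4\langle\xi',t(u)\rangle-Q(u)\bigr\}\\
&\le4\varepsilon\,\Phi(\tilde K).
\end{aligned}
$$

Here $\tilde K=\sum_o\bar z_o\,g_o\otimes g_o$ and $\Phi(L)=\operatorname{tr}\{L(L+I)^{-1}\}$. For the last line, expand $Q$ about its minimizer $u^*$, use $Q(u^*)\ge0$ and $\mathbb E\langle\xi',t(u^*)\rangle=0$, and maximize the remaining quadratic.

On positive semidefinite operators, $\Phi$ is increasing and concave, and $\Phi(L+L')\le\Phi(L)+\operatorname{tr}L'$. Separating the terms with $\bar z_o>2$, and using (7) and (12), we obtain

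$$
\mathbb E\Phi(\tilde K)\le\Phi(2K)+\frac Ca\sum_o\mathbb P(\bar z_o>2)\le C(D+G).
$$

Together with (16), this proves (15) and hence (14).

### Step 4. The linear term

We show that

$$
\mathbb E\langle\xi,t\rangle\le\frac{\beta_1}2V+\frac{\beta_2}2G+\Bigl(\frac1{2\beta_1}-\frac{\beta_2}2\Bigr)D_1+\frac J8+C\varepsilon(D+G). \tag{17}
$$

Introduce the centered random vector $w=R(\gamma\xi+\beta_2\zeta)$. Its covariance satisfies $\Sigma_w\preceq CR$. Write $\xi=(\xi-w)+w$, substitute (11) in the second part, and apply the arithmetic–geometric mean inequality. This gives

$$
\mathbb E\langle\xi,t\rangle\le\frac{\beta_1}2V+\frac{\beta_2}2G
+\frac{\mathbb E\|\xi-w\|^2}{2\beta_1}-\mathbb E\langle w,\zeta\rangle
+\frac1{2\beta_2}\sum_o\mathbb E\bigl[z_o\langle w,g_o\rangle^2\bigr]. \tag{18}
$$

Given $A_o$, the variable $\langle w,g_o\rangle$ is a constant plus a sum of functions of the other observations. Its mean is $\beta_2\langle R(g_o-\bar g),g_o\rangle$, and its variance is at most $v_o:=\langle g_o,\Sigma_wg_o\rangle$. Lemma 7(c), Cauchy–Schwarz and (12) give

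$$
\mathbb E\bigl[z_o\langle w,g_o\rangle^2\mid A_o\bigr]\le(1+C\varepsilon)\bar z_ov_o+\frac Ca\langle g_o-\bar g,R(g_o-\bar g)\rangle .
$$

By (12) we also have $\bar z_ov_o\le C/a$. Therefore

$$
\bar z_ov_o\le(1+\varepsilon)v_o+\frac{(\bar z_o-1)^2v_o}{\varepsilon}
\le(1+\varepsilon)v_o+\frac C{a\varepsilon}\frac{(\bar z_o-1)^2}{\bar z_o}.
$$

Now $\sum_o\mathbb Ev_o=\mathbb E\langle w,Kw\rangle\le CD$. Using (7),

$$
\sum_o\mathbb E\bigl[z_o\langle w,g_o\rangle^2\bigr]\le\mathbb E\langle w,Kw\rangle+C\varepsilon(D+G). \tag{19}
$$

The definition of $w$ and the independence of $\xi$ and $\zeta$ give the identity

$$
\frac{\mathbb E\|\xi-w\|^2}{2\beta_1}-\mathbb E\langle w,\zeta\rangle+\frac{\mathbb E\langle w,Kw\rangle}{2\beta_2}
=\frac{\operatorname{tr}(KR\Sigma_\xi)}{2\beta_1}-\frac{\beta_2}2D_1. \tag{20}
$$

To evaluate the trace, note that $\langle g_o,\mathbf 1\rangle=\rho\,\pi_{A_o}$ and $\mathbb E(1-\pi_{A_o})^2\le\theta_{S\setminus T}$. Hence

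$$
\begin{aligned}
\operatorname{tr}(KR\Sigma_\xi)&=D-\sum_o\mathbb E\bigl[\pi_{A_o}\langle R\bar g,g_o\rangle\bigr]\\
&=D_1+\sum_o\mathbb E\bigl[(1-\pi_{A_o})\langle R\bar g,g_o\rangle\bigr]\\
&\le D_1+\sqrt{N'\theta_{S\setminus T}\langle R\bar g,KR\bar g\rangle}\\
&\le D_1+\sqrt{\theta_{S\setminus T}D_0}.
\end{aligned}
$$

By (9), the last square root is at most $J/8+C\varepsilon D$. Combining this with (18)–(20) proves (17).

### Step 5. Choice of constants

Substitute (14) and (17) into (10), and eliminate $D$ using (13). For an absolute constant $C_1$,

$$
\begin{aligned}
(N+1)\Delta_\theta\le{}&\Bigl(\frac{\beta_1-1}2+C_1\varepsilon\Bigr)V+\Bigl(\frac{\beta_2}2-\rho+C_1\varepsilon\Bigr)G\\
&+\Bigl(\frac1{2\beta_1}-\frac{\beta_2}2+C_1\varepsilon\Bigr)D_1-\Bigl(\frac38-C_1\varepsilon\Bigr)J .
\end{aligned}
$$

Set $C_0=8C_1$, and take $a_0$ large enough for the preceding steps and for $C_0\varepsilon\le1/4$. Since $2\rho-1\ge(N-\alpha_S)/(N+\alpha_S)$, we have $\rho\ge1/2+4C_1\varepsilon+\delta/2$. Choose

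$$
\beta_1=1-2C_1\varepsilon,\qquad \beta_2=\frac1{\beta_1}+2C_1\varepsilon+\frac\delta2 .
$$

Both lie in $[1/2,2]$, and $1/\beta_1\le1+4C_1\varepsilon$. The coefficient of $V$ vanishes, and the other three coefficients are at most $-\delta/4$. By (13),

$$
(N+1)\Delta_\theta\le-\frac\delta4(G+D_1+J)\le-c\,\delta\,\frac{N'}{n+N'} .
$$

As $N+1\le n\le2N$, this is the stated bound. Finally, $N\ge(1+3C_0\varepsilon)\alpha_S$ implies

$$
\frac{N-\alpha_S}{N+\alpha_S}\ge\frac{3C_0\varepsilon}{2+3C_0\varepsilon}>C_0\varepsilon,
$$

so $\delta>0$ and $\hat\theta$ dominates $\tilde\theta$. ∎
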